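# The remainder in Bernstein's inequality for sums of random fields

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 60F10, 60E15, 60G60.

*Key words and phrases.* Bernstein's inequality, sums of random fields, metric entropy, majorizing measures, moderately large deviations.

**Abstract.** The supremum of a sum of independent copies of a random field obeys Bernstein's inequality up to a remainder in the exponent. We determine the worst-case order of this remainder, up to a logarithmic term, for every precompact parametric set, sample size and level. The fields are assumed to satisfy the Laplace transform form of Bernstein's condition and to have subexponential increments. Under the moment form of the condition, the same result holds with the best possible one-point exponent for levels $1\le x\le c\sqrt n$. In this range, entropy of order $\epsilon^{-\omega}$, $0<\omega<1$, gives the remainder $x^{2\omega/(2+\omega)}$ in place of the $x^{2\omega/(1+\omega)}$ of Kurbanmuradov and Sabelfeld. Covering numbers of order $\epsilon^{-\kappa}$ give the factor $x^{\kappa-1}$ in place of $x^{2\kappa}$.

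## 1. Introduction

Uniform error bounds for Monte Carlo estimators and empirical processes rest on the probability
$$p_n(x)=P\Big\{\sup_{t\in T}|S_n(t)|\ge x\Big\},\qquad S_n(t)=\frac1{\sqrt n}\sum_{i=1}^n\xi_i(t),$$
where $\xi_i$ are independent copies of a centered random field $\xi$. We ask how much larger than Bernstein's one-point bound this probability can be.

For $\beta\ge1$ put
$$\psi_\beta(\lambda)=\frac{\lambda^2}{2(1-\beta\lambda)},\qquad \psi_\beta^*(y)=\frac{(\sqrt{1+2\beta y}-1)^2}{2\beta^2},$$
with $\psi_\beta=\infty$ on $[1/\beta,\infty)$. A star denotes the Legendre transform. Throughout the paper
$$y=x/\sqrt n,\qquad \bar y=\min(y,1),\qquad u=n\psi^*_\beta(y).$$
For one point and unit variance parameter, Bernstein's inequality reads $p_n(x)\le2e^{-u}$. Under Bernstein's moment condition, Kurbanmuradov and Sabelfeld [5, Theorem 1] proved
$$p_n(x)\le2\inf_{0<\epsilon<1}\exp\{-n\psi_\beta^*((1-\epsilon)y)+\bar H(\epsilon)\},\qquad \bar H(\epsilon)=\frac1\epsilon\int_0^\epsilon H(r)\,dr. \tag{1.1}$$
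Here $H$ is the entropy of $T$ in a subexponential norm of the increments. The remainder added to $-u$ in (1.1) has the order $\inf_\epsilon[\epsilon u+\bar H(\epsilon)]$.

The bounds of [12], [13] also lose a multiple of $\epsilon u$ on a ball of radius $\epsilon$. Dirksen [4] replaced entropy by generic chaining functionals, at the price of a constant factor in front of $u$. In [1] and [9, Theorem 6.8] the variance constant can be brought close to its true value, but the other constants then grow. The concentration inequalities of [2], [7] for bounded fields and of [8] for unbounded ones measure deviations from $E\sup|S_n|$. For moderately large $x$ this produces a remainder at least linear in $x$. Finer results are known for Gaussian fields and for bounded empirical processes [15], [16]. In particular, the orders $x^{2\omega/(2+\omega)}$ and $x^{\kappa-1}$ are familiar in the Gaussian case.

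We introduce a functional $R_n(x)$ of the metric space and show that it bounds the worst-case remainder from above and, up to a logarithmic term, from below. Its form was suggested by Mourtada's description of the Gaussian Shtarkov integral through entropy and local widths [10]. The upper bounds come from chaining under an exponentially tilted measure, as was done for bounded log-likelihoods in [3], [11]. The lower bounds use Talagrand's greedy construction of trees [17]. The additional ingredients are a bound on the tilted increments that is valid at every level, and perturbations of a one-point law that preserve Bernstein's condition with unchanged constants.

## 2. Bernstein's inequality with a remainder of exact order

Let $(T,\rho)$ be a precompact pseudometric space. Let $H(\epsilon)$ be the logarithm of the least number of closed balls $B(t,\epsilon)$ that cover $T$. Suprema of random fields are taken over a fixed countable dense subset. For sample continuous fields, and so under the hypotheses of [5], these are the usual suprema. Put
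$$\|X\|_{(1)}=\sup_{k\ge2}\big(2E|X|^k/k!\big)^{1/k}.$$
Denote by $\mathcal K$ the class of centered fields on $T$ such that, for all $s,t$ and $|\lambda|<1/\beta$,
$$\ln Ee^{\lambda\xi(t)}\le\psi_\beta(|\lambda|),\qquad \|\xi(t)-\xi(s)\|_{(1)}\le\rho(t,s). \tag{2.1}$$
The first inequality follows from Bernstein's moment condition
$$E|\xi(t)|^k\le\beta^{k-2}k!/2,\qquad k=2,3,\dots. \tag{2.2}$$
The general parameters $\sigma,b$ of [5] are covered by dividing $\xi,\rho,x$ by $\sigma$ and taking $\beta\ge\max(1,b/\sigma)$.

For finite $A\subset T$ and $\alpha\in\{1,2\}$ let
$$\gamma_\alpha(A)=\inf_\mu\max_{t\in A}\int_0^\infty\Big(\ln\frac1{\mu(B(t,r))}\Big)^{1/\alpha}dr,$$
where $\mu$ runs over the probability measures on $A$. Let $\gamma_\alpha(T)$ be the supremum over all finite $A$. Define
$$\Gamma_1(\epsilon)=\sup\{\gamma_1(A):\operatorname{diam}A\le2\epsilon\},\qquad 
\Gamma_2(\epsilon)=\sup\{\gamma_2(A):\operatorname{diam}A\le2\epsilon,\ |A|\le e^n\},$$
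and, with $G(\epsilon)=\min(\epsilon^2x^2,\epsilon x\sqrt n)$,
$$R=R_n(x)=\min\Big\{u,\ \inf_{\epsilon>0}\big[H(\epsilon)+G(\epsilon)+x\Gamma_2(\epsilon)+\bar y\,\Gamma_1(\epsilon)\big]\Big\}. \tag{2.3}$$

Our main result is two-sided.

**Theorem 1.** There are an absolute constant $C$ and a constant $c=c(\beta)>0$ such that, for every precompact $(T,\rho)$, every $n\ge1$ and every $x>0$,
$$\frac{c}{1+u}\,e^{-u+cR_n(x)}\le\sup_{\xi\in\mathcal K}p_n(x)\le2e^{-u+CR_n(x)}. \tag{2.4}$$

When the entropy integral converges, there is also a bound with explicit constants.

**Theorem 2.** If $\xi\in\mathcal K$, $x>0$ and $0<32\epsilon y<1$, then
$$p_n(x)\le2\exp\Big\{-u+\frac{512\,\epsilon^2x^2}{1-32\epsilon y}+\bar H(\epsilon)\Big\}. \tag{2.5}$$

**Corollary 1.** Put $\gamma=\gamma_2(T)+\gamma_1(T)/\sqrt n$. There is an absolute constant $K$ such that, for $\xi\in\mathcal K$, $x>0$ and $x+K\gamma\le\sqrt n/\beta$,
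$$p_n(x+K\gamma)\le2\exp\{-n\psi_\beta^*(x/\sqrt n)\}.$$

**Corollary 2.** One always has $R\le C\inf_{\epsilon\le1}[\bar H(\epsilon)+G(\epsilon)]$. If $H(\epsilon)\asymp\epsilon^{-\omega}$ as $\epsilon\to0$, with $0<\omega<1$, then for large $x$, uniformly in $n$,
$$u+\ln\sup_{\xi\in\mathcal K}p_n(x)\asymp\min\big\{x^{2\omega/(2+\omega)},\ (x\sqrt n)^{\omega/(1+\omega)}\big\}.$$

**Remark 1.** We have $G(\epsilon)\le C(\beta)\epsilon u$ for $\epsilon\le1$, so $R$ never has a larger order than the remainder in (1.1). In the example of Corollary 2 that remainder has the order $u^{\omega/(1+\omega)}$. This is too large by an unbounded factor whenever $x\to\infty$ and $x=o(n^{1/2+1/\omega})$. The numerical constants in (2.5) are not optimized, and (1.1) may be the smaller bound when $x$ is not large.

**Remark 2.** Theorem 1 and Corollary 1 do not require $\int_0^1H<\infty$. In its range, Corollary 1 gives the identically distributed case of [4, Corollary 5.2] with Bernstein's own constants in the deviation term.

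### Proof of the upper bounds

Constants $c,C$ may change from line to line, and here they are absolute. From $\ln a\le a-1$ we get
$$\ln Ee^{\theta(X-EX)}\le E(e^{\theta X}-1-\theta X)\le\psi_1(|\theta|\,\|X\|_{(1)}). \tag{2.6}$$
For $\xi\in\mathcal K$ and $0<\lambda<1/\beta$ put $\delta=1-\beta\lambda$ and $\Lambda_s(\lambda)=\ln Ee^{\lambda\xi(s)}$. Let $Q_s$ be the probability with density $f_s=e^{\lambda\xi(s)-\Lambda_s(\lambda)}$, and let $E_s$ be its expectation.

**Lemma 1.** For all $s,t,t'$, the norm $\|\xi(t)-\xi(t')\|_{(1)}$ computed under $Q_s$ is at most $4\rho(t,t')/\delta^2$.

*Proof.* Put $m=2/\delta^2$, $q=m/(m-1)$ and $\lambda_0=2\lambda/(2-\delta)$. Then $q\lambda\le\lambda_0<1/\beta$. Since $\Lambda_s$ is convex and nonnegative,
$$\ln\|f_s\|_q\le\frac{\Lambda_s(q\lambda)-\Lambda_s(\lambda)}q\le\frac{\lambda\,\psi_\beta(\lambda_0)}{m(\lambda_0-\lambda)}=\lambda^2\le1.$$
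Write $\Delta=\xi(t)-\xi(t')$ and $\rho=\rho(t,t')$. By induction, $j!/2\le(0.48j)^j$ for $j\ge4$. Taking $j=\lceil r\rceil\le5r/4$ gives $\|\Delta\|_r\le0.6r\rho$ for real $r\ge4$. Hölder's inequality and $k^k\le2e^{k-2}k!$ now yield, for $k\ge2$,
$$E_s|\Delta|^k\le e(0.6km\rho)^k\le k!\,\frac2e(0.3e)^k(2m\rho)^k\le\frac{k!}2(2m\rho)^k.\qquad\square$$

From now on $\lambda$ solves $\psi_\beta'(\lambda)=y$, that is, $y=\lambda(1+\delta)/(2\delta^2)$. Then
$$u=n(\lambda y-\psi_\beta(\lambda)),\quad \lambda\le\bar y,\quad \frac{\lambda}{\delta^2}\le2y,\quad \frac{x^2}{2(1+\beta y)}\le u\le ny\bar y=G(1). \tag{2.7}$$
Put $U(t)=\sum_i\xi_i(t)$ and $F_t=\lambda U(t)-n\Lambda_t(\lambda)$. Thus $Ee^{F_t}=1$, and $U(t)\ge ny$ implies $F_t\ge u$. Jensen's inequality gives
$$\lambda E_s(\xi(t)-\xi(s))\le\Lambda_t(\lambda)-\Lambda_s(\lambda). \tag{2.8}$$
Combining this with Lemma 1 and (2.6), we obtain
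$$\ln E\exp\{F_s+r(F_t-F_s)\}\le n\psi_1(8ry\rho(s,t)),\qquad r\ge0. \tag{2.9}$$
Since $-\xi\in\mathcal K$, it suffices to bound $P\{\sup U\ge ny\}$ and double the result.

*Proof of Theorem 2.* Let $T_k$ be a minimal $\epsilon2^{-k}$-net, and put $M_k=E\max_{t\in T_k}e^{F_t}$ and $r_k=2^{k+1}-1$. For $t\in T_k$, $k\ge1$, let $s$ be a nearest point of $T_{k-1}$. Then $r_k\rho(s,t)\le4\epsilon$ and
$$F_t=(1-r_k^{-1})F_s+r_k^{-1}\big(F_s+r_k(F_t-F_s)\big).$$
By Hölder's inequality and (2.9),
$$\ln M_k\le(1-r_k^{-1})\ln M_{k-1}+r_k^{-1}\big(H(\epsilon2^{-k})+n\psi_1(32\epsilon y)\big).$$
Starting from $\ln M_0\le H(\epsilon)$, induction gives
$$(1-2^{-k-1})\ln M_k\le\sum_{j=0}^k2^{-j-1}\big(H(\epsilon2^{-j})+n\psi_1(32\epsilon y)\big).$$
The variables $e^{\lambda\xi(t)}$ are uniformly integrable, so $F_t$ is continuous in probability. Fatou's lemma on finite subsets and monotone convergence show that
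$$\ln E\sup_te^{F_t}\le\bar H(\epsilon)+n\psi_1(32\epsilon y). \tag{2.10}$$
Markov's inequality gives (2.5). $\square$

For Theorem 1 we need some properties of $\gamma_\alpha$. If $A$ contains $M$ points at mutual distances at least $r$, then one of the open balls of radius $r/2$ around them has mass at most $1/M$. Hence
$$\gamma_\alpha(A)\ge(r/2)(\ln M)^{1/\alpha}. \tag{2.11}$$
In particular $D=\operatorname{diam}A\le3\gamma_\alpha(A)$. Moreover,
$$\sqrt n\,\gamma_2(A)\le nD+\gamma_1(A), \tag{2.12}$$
$$\gamma_2(A)\le D\sqrt n,\qquad \gamma_1(A)\le4\sqrt n\,\gamma_2(A)\qquad\text{if }|A|\le e^n. \tag{2.13}$$
Here (2.12) follows from $\sqrt{nh}\le n+h$. The first part of (2.13) comes from the uniform measure. For the second, average $\mu$ with the uniform measure. This replaces $h=-\ln\mu(B(t,r))$ by at most $\ln2+\min(h,n)\le1+\sqrt{nh}$.

By [18], $\gamma_\alpha$ is equivalent, up to absolute constants, to the functional defined by admissible sequences. We may therefore use the following result.

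**Dirksen's theorem** [4, Theorem 3.5]. Suppose that $P\{|Y(t)-Y(t')|>\rho(t,t')(\sqrt{2nh}+h)\}\le2e^{-h}$ for all $h\ge0$ and $t,t'\in A$. Then for $s\in A$ and $h\ge1$,
$$P\Big\{\max_{t\in A}|Y(t)-Y(s)|>C\big(\sqrt n\gamma_2(A)+\gamma_1(A)+D\sqrt{nh}+Dh\big)\Big\}\le e^{-h}.$$

**Lemma 2.** Let $Y$ be the centered sum of $n$ independent copies of a field $X$ with $\|X(t)-X(t')\|_{(1)}\le\rho(t,t')$. There is an absolute $c_0\in(0,1]$ such that, for $s\in A$, $\theta>0$ and $\theta D\le c_0$,
$$\ln E\exp\Big\{\theta\max_{t\in A}(Y(t)-Y(s))\Big\}\le C\big[\theta\sqrt n\gamma_2(A)+\theta\gamma_1(A)+n\theta^2D^2\big].$$

*Proof.* Dirksen's theorem applies by (2.6). Since $D\le3\gamma_\alpha(A)$, its conclusion extends to all $h\ge0$ with a larger $C$. So the maximum is stochastically dominated by the bound in that theorem with $h$ replaced by a standard exponential variable $\mathcal E$. It remains to use $\ln Ee^{a\sqrt{\mathcal E}+a'\mathcal E}\le C(a+a^2+a')$ for $a\ge0$, $0\le a'\le1/4$, and again $D\le3\gamma_\alpha(A)$. $\square$

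*Proof of the upper bound in Theorem 1.* The case $R=u$ is trivial. Fix $\epsilon$ with $\Gamma_1(\epsilon)<\infty$, and omit the argument $\epsilon$. Divide $T$ into at most $e^H$ cells of diameter at most $2\epsilon$. Let $A$ be a finite subset of one cell. We choose an $r$-net $A'\subset A$ as follows.

- If $\epsilon y\le c_0/16$, select $\min(|A|,\lfloor e^n\rfloor)$ points, each as far as possible from the preceding ones. Their mutual distances are at least the covering radius. By (2.11) we can take $r=3\Gamma_2/\sqrt n$.
- If $\epsilon y>c_0/16$, take one point and $r=2\epsilon$.

In both cases $nyr\le C(x\Gamma_2+G)$. We may assume $r>0$, since otherwise the cells have diameter zero and the one-point inequality applies to each of them.

We claim that
$$\ln E\exp\{\lambda\max_{A'}U\}\le n\psi_\beta(\lambda)+K_1,\qquad K_1=C(x\Gamma_2+G). \tag{2.14}$$
Only the first case needs proof. Let $s$ maximize $\Lambda_s(\lambda)$ over $A'$. By (2.8), the increments $\xi(t)-\xi(s)$, $t\in A'$, have nonpositive $Q_s$-means. Let $Y$ be the $Q_s$-centered sum for the field $X=\delta^2\xi/4$, and put $\theta_1=4\lambda/\delta^2\le8y$. Then
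$$E\exp\{\lambda\max_{A'}U\}\le e^{n\Lambda_s(\lambda)}E_s^{\otimes n}\exp\{\theta_1\max_{t\in A'}(Y(t)-Y(s))\}.$$
Lemmas 1 and 2, together with (2.13), prove (2.14).

Next let $W=\max_{t\in A}(U(t)-U(\pi t))$, where $\pi t$ is a nearest point of $A'$. Put $\theta=c_0/(2r)$. Apply Lemma 2 under $P$, and then (2.12), to each set $\pi^{-1}(s)\cup\{s\}$, $s\in A'$. There are at most $e^n$ such sets, so
$$\ln Ee^{\theta W}\le K_2=C(n+\theta\Gamma_1).$$
With $\lambda'=\lambda\theta/(\lambda+\theta)$, Hölder's inequality gives
$$\ln E\exp\{\lambda'\max_AU\}\le\frac{\lambda'}\lambda(n\psi_\beta(\lambda)+K_1)+\frac{\lambda'}\theta K_2.$$
Neither $\lambda'$ nor the right side depends on $A$, so the bound holds for the whole cell. By Markov's inequality and $1-\lambda/\theta\le\lambda'/\lambda\le1$,
$$P\{\sup\nolimits_{\rm cell}U\ge ny\}\le\exp\{-u+K_1+(\lambda/\theta)(u+K_2)\}.$$
By (2.7), $\lambda(u+n)\le2ny$. Hence $(\lambda/\theta)(u+K_2)\le C(nyr+\bar y\Gamma_1)$. Summation over the cells finishes the proof. $\square$

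The lower bound in Theorem 1 is proved in Section 4.

*Proof of Corollary 1.* We may assume $\gamma>0$. By (2.11), $\epsilon^2H(\epsilon)\le4\gamma_2(T)^2$. The choice $\epsilon^2=\gamma_2(T)/x$ gives $R_n(x)\le6x\gamma$. Let $x'=x+K\gamma$ and $u'=n\psi_\beta^*(x'/\sqrt n)$, so that $u'\ge x'^2/4$ by (2.7). By convexity, $u'-u\ge u'K\gamma/x'\ge Kx'\gamma/4$. For large $K$ this exceeds $CR_n(x')$. $\square$

*Proof of Corollary 2.* The entropy bound for $\gamma_\alpha$ [4, (4)] and Jensen's inequality give $\Gamma_\alpha(\epsilon)\le C\int_0^\epsilon H^{1/\alpha}\le C\epsilon\bar H(\epsilon)^{1/\alpha}$. With (2.13), this yields
$$x\Gamma_2\le Cx\epsilon\sqrt{\min(\bar H,n)}\le C(\bar H+G),$$
and the first assertion follows. Conversely, $R\ge\min\{u,\inf(H+G)\}$. For $H\asymp\epsilon^{-\omega}$ both bounds have the stated order, which dominates $\ln(1+u)$ for large $x$. Now apply (2.4). $\square$

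## 3. Random fields with a finite-dimensional parametric set

In the rest of the paper constants may depend on $\beta$. For logarithmic entropy the constant in front of $R$ matters, since it becomes a power of $x$. We now find this power.

**Theorem 3.** Let $\xi\in\mathcal K$, and suppose that $H(\epsilon)\le C_1+\kappa\ln(1/\epsilon)$ for $0<\epsilon\le1$, where $\kappa>0$. Then
$$p_n(x)\le C(\kappa,\beta)\,e^{C_1}x^{\kappa-1}e^{-u},\qquad 1\le x\le c(\beta)\sqrt n.$$

**Remark 3.** Under the same assumption (1.1) gives the factor $x^{2\kappa}$. For integer $\kappa$ the power $\kappa-1$ cannot be lowered. Indeed, the Gaussian field on $[0,1]^\kappa$ with covariance $e^{-|t-s|^2}$ satisfies the hypotheses and has $p_n(x)\asymp x^{\kappa-1}e^{-x^2/2}$, see [14]. On the other hand, $u=x^2/2+O(1)$ for $x\le n^{1/6}$.

*Proof of Theorem 3.* By (2.1), $\|\xi(t)\|_{(1)}\le C$. For small $c$ we have $y/2\le\lambda\le y$. Put $\epsilon=1/(64x)$.

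On the set where $E\xi(t)^2\le1/2$ we have $\Lambda_t(\lambda)\le\lambda^2/4+C\lambda^3\le\psi_\beta(\lambda)-\lambda^2/8$. By (2.10), this set contributes at most $C(\kappa)e^{C_1}x^\kappa e^{-u-x^2/32}$, which is small enough.

It remains to bound $P\{\max_AF>u-1\}$ for finite sets $A$ on which $E\xi(t)^2>1/2$. Let $A_k\subset A$ be a maximal set with mutual distances exceeding $\epsilon2^{-k}$. Then $|A_k|\le e^{C_1}(2^{k+7}x)^\kappa$. Put $h_k=u-1-(3/4)^k$.

On our event there is a least $k$ such that $F_t>h_k$ for some $t\in A_k$. Let $s$ be a nearest point to $t$ in $A_{k-1}$, or $s=t$ if $k=0$. For $k\ge1$ we have $F_s\le h_{k-1}$. In all cases
$$V:=F_s+2^k(F_t-F_s)>v_k:=u-2+\tfrac13(2^k-1)(3/4)^k.$$

For fixed $k$ and $t$, (2.9) gives $Ee^V\le e$. Up to an additive constant, $V/\lambda$ is a sum of $n$ independent copies of $X=\xi(s)+2^k(\xi(t)-\xi(s))$. Since $\|X-\xi(s)\|_{(1)}\le1/32$, we have $EX^2\ge1/4$ and $\|X\|_{(1)}\le C$. For small $c$, the law of $X$ tilted by $e^{\lambda X}$ therefore has variance at least $1/8$ and a bounded third moment.

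By the Berry–Esseen theorem, the tilted probability that $V$ lies in a given unit interval is at most $C(1+1/\lambda)/\sqrt n\le C/x$. Summing over consecutive intervals gives $P\{V>v_k\}\le Ce^{-v_k}/x$. Finally,
$$\sum_k|A_k|e^{-v_k}\le C(\kappa)e^{C_1}x^\kappa e^{-u}.\qquad\square$$

## 4. Lower bounds for the deviation probability

We perturb a variable for which the Laplace bound in (2.1) is attained. Let
$$\zeta=\beta\sum_{j\le N_0}\mathcal E_j-\frac1{2\beta},$$
where $N_0$ is Poisson with mean $1/(2\beta^2)$, the $\mathcal E_j$ are standard exponential, and all are independent. Then $\zeta\ge-1/2$ and $\ln Ee^{\theta\zeta}=\theta^2/(2(1-\beta\theta))$ for $\theta<1/\beta$.

**Lemma 3.** Let $\zeta_i$ be independent copies of $\zeta$, let $w>0$, and put $u_w=n\psi_\beta^*(w)$. Then
$$P\Big\{\sum_{i\le n}\zeta_i\ge nw\Big\}\ge\frac{c\,e^{-u_w}}{1+u_w}.$$
There is $w_0=w_0(\beta)\ge1$ such that, for $w\ge w_0$, this remains true if we also require $\zeta_i\ge w/2$ for at least $n/2$ indices.

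*Proof.* Put $m=n/(2\beta^2)$ and $d=(1+2\beta w)^{-1/2}$, so that $u_w=m(1/d-1)^2$. The probability equals $P\{N>N'\}$ for independent Poisson variables with means $m$ and $m/d^2$. Comparing the two series, we find
$$P\{N-N'=k\}=e^{-u_w}d^k\,P\{M-M'=k\},$$
where $M,M'$ are independent Poisson variables with mean $m/d\ge1/(2\beta^2)$.

By the local limit theorem, the last probability is at least $c\sqrt{d/m}$ for $1\le k\le K=\lceil\sqrt{m/d}\,\rceil$. Also $\sum_{k=1}^Kd^k\ge dK/(1+K(1-d))$. Thus
$$P\{N>N'\}\ge ce^{-u_w}\frac d{1+\sqrt{du_w}}.$$
The first claim follows because $1/d=1+\sqrt{u_w/m}$.

Now tilt the law of $\zeta$ so that its mean is $w\ge1$. We have $(\psi_\beta^*)''\ge(1+2\beta w)^{-3/2}$ on $[0,w]$. By Chernoff's bound, the tilted probability of $\{\zeta<w/2\}$ is at most $e^{-c\sqrt w}$. So the part of the event that we discard has probability at most $e^{-u_w}(4e^{-c\sqrt w})^{n/2}$. Since $u_w\le nw$, this is less than half of the first bound for all $n$, once $w$ is large. $\square$

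**Lemma 4.** Let $L=1$, or let $L=y\ge2w_0$. Let $\eta$ be a centered, sample continuous field with independent copies $\eta_i$. Assume that

(a) $\ln Ee^{\theta\eta(t)}\le v\theta^2/2$ for $|\theta|\le L$, where $Lv\le1/8$;

(b) $\|\eta(t)-\eta(s)\|_{(1)}\le\rho(t,s)$ if $L=1$, and $|\eta(t)-\eta(s)|\le\rho(t,s)/(4\|\zeta\|_{(1)})$ otherwise;

(c) $P\{\sup_t\sum_{i\le k}\eta_i(t)\ge z\}\ge q$ for all integers $k\in[n/2,n]$, where $0\le Lz\le ny/2$.

Then some $\xi\in\mathcal K$ satisfies
$$p_n(x)\ge\frac{cq\,e^{-u'}}{1+u'},\qquad u'=u\Big(1-\frac{Lz}{ny}+24Lv\Big).$$

*Proof.* Take $\zeta$ independent of $\eta$ and put $a=1-4Lv$. Let $g=1$ if $L=1$, and $g=y\mathbf 1\{\zeta\ge y/4\}$ otherwise. Define
$$\xi(t)=a\zeta+g\eta(t).$$
This field is centered. Its increments satisfy (2.1) by (b), because $g\le4|\zeta|$ in the second case.

Let $|\theta|<1/\beta$. For $L=1$ we have $\ln Ee^{\theta\xi(t)}\le(a+v)\psi_\beta(|\theta|)\le\psi_\beta(|\theta|)$. In the second case, condition on $\zeta$ and use $g^2\le4y(\zeta+1/2)$ to get
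$$\ln Ee^{\theta\xi(t)}\le vy\theta^2+\psi_\beta((a+2vy)|\theta|)\le(a+4vy)\psi_\beta(|\theta|)=\psi_\beta(|\theta|).$$
Thus $\xi\in\mathcal K$.

Put $w=(y-Lz/n)/a\ge y/2$. Condition on values of the $\zeta_i$ that belong to the event of Lemma 3, using its second version when $L>1$. By (c), $\sup U\ge anw+Lz=ny$ with conditional probability at least $q$. Finally, $\psi_\beta^*(w)/w$ increases and $\psi_\beta^*(w)/w^2$ decreases, so
$$u_w\le a^{-2}u\big(1-Lz/(ny)\big)\le u'.\qquad\square$$

The perturbations are built from the functions of the next lemma.

**Lemma 5.** Let $A\subset T$ be finite with diameter $D>0$, and let $\alpha\in\{1,2\}$. There are a finite rooted tree and, for each node $\nu$ other than the root, a function $b_\nu\ge0$ on $T$ and a number $h_\nu$, equal for siblings, with the following properties. First,
$$\sum_\nu|b_\nu(t)-b_\nu(s)|\le\rho(t,s),\qquad \sum_\nu b_\nu(t)\le D. \tag{4.1}$$
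Second, for every branch from the root to a leaf there is a point at which $b_\nu=h_\nu$ for $\nu$ on the branch and $b_\nu=0$ for all other $\nu$. Third, along every such branch,
$$\sum_\nu h_\nu(\ln d_\nu)^{1/\alpha}\ge c\gamma_\alpha(A), \tag{4.2}$$
where $d_\nu$ is the number of children of the parent of $\nu$.

*Proof.* Put $r_j=32^{1-j}D$. Choose $J\ge2$ so that $r_J$ is below every positive distance in $A$. On $A$ define $V_J=V_{J-1}=0$ and, for $0\le j\le J-2$,
$$V_j(t)=\max_Z\Big\{r_{j+2}(\ln|Z|)^{1/\alpha}+\min_{s\in Z}V_{j+2}(s)\Big\}.$$
The maximum is over nonempty sets $Z\subset A\cap B(t,r_j/8)$ with mutual distances exceeding $r_{j+2}$. Taking two points at distance $D$ shows that $V_0\ge cD$.

For $1\le j\le J$, go through $A$ in decreasing order of $V_j$. Retain a point if its distance from all points already retained exceeds $r_j$. This gives an ordered set $A_j$, with $|A_1|=1$. Each $t\in A$ has a point $\pi_jt\in A_j\cap B(t,r_j)$ with $V_j(\pi_jt)\ge V_j(t)$.

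For $j\ge2$ let $\ell_j=\ell_j(t)$ be the rank of $\pi_jt$ in $A_j\cap B(\pi_{j-1}t,2r_{j-1})$. The first $\ell_j$ points of this set lie within $3r_{j-1}\le r_{j-2}/8$ of $t$. Therefore
$$V_{j-2}(t)\ge r_j(\ln\ell_j)^{1/\alpha}+V_j(t).$$

Consider a random walk that starts in $A_1$ and moves from $s\in A_{j-1}$ within the set $A_j\cap B(s,2r_{j-1})$, choosing its $\ell$-th point with probability at least $1/(2\ell^2)$. Let $\mu$ be the law of its position in $A_J$. Then $\mu(B(t,4r_j))\ge\prod_{i=2}^j(2\ell_i^2)^{-1}$, and for $j=J$ this holds with radius zero. Hence
$$\gamma_\alpha(A)\le\max_t\sum_{j=2}^J4r_{j-1}\big(\ln(2\ell_j^2)\big)^{1/\alpha}\le C\max_t\,(V_0(t)+V_1(t)).$$

Take as the root a pair $(t,j)$ with $j\in\{0,1\}$ and $V_j(t)\ge c\gamma_\alpha(A)$. The children of a node $(s,j)$, $j\le J-2$, are the pairs $(s',j+2)$ with $s'$ in a set $Z$ attaining $V_j(s)$. For $\nu=(s,j)$ put
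$$h_\nu=r_j/4,\qquad b_\nu(t)=\min\{r_j/4,\ (r_j/2-\rho(t,s))_+\}.$$
Then (4.2) holds by construction. Siblings have disjoint supports, and the support of a child lies in the set where its parent's function is maximal. This gives the second property and the second part of (4.1).

For the first part of (4.1), map $T$ into a normed space with preservation of distances, and extend the $b_\nu$ by the same formula. The shells $\{0<b_\nu<h_\nu\}$ are pairwise disjoint. So at almost every point of a segment at most one $b_\nu$ has a nonzero derivative, and its modulus is at most one. Integration along the segment gives the claim. $\square$

*Proof of the lower bound in Theorem 1.* If $R=0$, take $\xi(t)\equiv\zeta$. Otherwise choose $\epsilon$ with $G=G(\epsilon)=R/20$. By (2.7), $\epsilon\le1$. By (2.3), at least one of $\bar y\Gamma_1(\epsilon)$, $x\Gamma_2(\epsilon)$, $H(\epsilon)$ exceeds $R/4$. In each case we take
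$$\eta(t)=\tau\sum_\nu b_\nu(t)X_\nu,$$
where $\tau=\tau(\beta)$ is small and the $X_\nu$ are independent and identically distributed. Condition (b) will then follow from (4.1). We show that the inequalities for $\eta$ in (a) and (c) hold with an absolute $q>0$ and with
$$L\bar yz\ge c\tau R,\qquad Lvu\le C\tau^2R. \tag{4.3}$$

For Rademacher or symmetric exponential $X_\nu$ we use the following observation. In $\sum_{i\le k}\eta_i$, with $n/2\le k\le n$, the coefficients of the $\tau b_\nu$ are independent sums of $k$ copies of $X_\nu$. The maximum of $d$ such sums has expectation at least $c\sqrt{n\min(\ln d,n)}$ in the Rademacher case [6, Chapter 4]. In the exponential case it is at least $c\ln d$.

Descend the tree by always choosing the child with the largest coefficient. Each choice is independent of the coefficients below it. So the expected supremum is at least $\tau$ times the smallest sum of these bounds, with weights $h_\nu$, along a branch. The first two moments of $\sup_t|\sum_{i\le k}\eta_i(t)|$ are comparable, by Kahane's inequality in the Rademacher case and by Borell's lemma for log-concave laws in the exponential case. By the Paley–Zygmund inequality and symmetry, the supremum reaches half of our bound with probability at least an absolute $q>0$.

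*Case 1: $\bar y\gamma_1(A)\ge R/4$ for some finite $A$ of diameter at most $2\epsilon$.* Take $L=1$, symmetric exponential $X_\nu$, and the tree of Lemma 5 with $\alpha=1$. We may put $z=c\tau\gamma_1(A)$ and $v=C\tau^2\epsilon^2$. Since $\epsilon^2u\le G$, (4.3) holds.

In the remaining cases take $L=y$ if $y\ge2w_0$, and $L=1$ otherwise. Then $L\bar y\ge cy$ and $Lu\le x^2$. It is therefore enough to obtain $yz\ge c\tau R$ and $vx^2\le C\tau^2R$.

*Case 2: $x\gamma_2(A)\ge R/4$ for some $A$ of diameter at most $2\epsilon$ with $|A|\le e^n$.* By (2.13), $\epsilon x\sqrt n\ge R/8>G$, so $G=\epsilon^2x^2$. Take Rademacher $X_\nu$ and the tree with $\alpha=2$. Then $z=c\tau\sqrt n\gamma_2(A)$ and $v=4\tau^2\epsilon^2$ are as required.

*Case 3: $H(\epsilon)\ge R/4$.* There are $N\ge e^G$ points $t_\nu$ at mutual distances exceeding $\epsilon$. Use the one-level tree with $b_\nu(t)=(\epsilon/2-\rho(t,t_\nu))_+$. It satisfies (4.1) with $D=\epsilon$.

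If $\epsilon y\le1$, then $G=\epsilon^2x^2\le n$. Rademacher variables give the required values $z=c\tau\epsilon\sqrt{nG}$ and $v=\tau^2\epsilon^2$.

If $\epsilon y>1$, then $G=n\epsilon y$ and $L\le y$. Take $X_\nu=\chi_\nu-p$, where $\chi_\nu$ is Bernoulli with mean $p=e^{-\epsilon y}$. We have $Np^k\ge1$ for $k\le n$. So, with probability at least $1-1/e$, all $k$ copies of some $\chi_\nu$ equal one. This gives $z=\tau\epsilon n/8$. For $|\theta|\le y$,
$$\ln Ee^{\theta\eta(t)}\le\tfrac12\theta^2e^{\epsilon y/2}E\eta(t)^2,$$
so we can take $v=\tau^2\epsilon^2e^{-\epsilon y/2}$. Then $yz=\tau G/8$ and $vx^2\le\tau^2G$.

This proves (4.3) in all cases. Since $R\le u$, we have $Lv\le1/8$ for small $\tau$. By (2.7), $u/(ny)\ge c\bar y$. We can therefore decrease $z$ until $uLz/(ny)=c\tau R\le u/2$. Lemma 4 now applies, with
$$u'\le u-c\tau R+C\tau^2R.$$
A sufficiently small $\tau$ gives (2.4). $\square$

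## 5. Moderately large deviations under the moment condition

Let $\mathcal B\subset\mathcal K$ consist of the fields satisfying (2.2), which is the condition used in [5]. For this class the exponent $u$ need not be the best one, even at a single point. Put
$$\varphi(\lambda)=\sup_\zeta\ln Ee^{\lambda\zeta},\qquad u_*=n\varphi^*(y)\ge u,$$
where $\zeta$ now runs over all centered variables satisfying (2.2).

**Theorem 4.** There are an absolute constant $C$ and a constant $c=c(\beta)>0$ such that, for every precompact $(T,\rho)$ and $1\le x\le c\sqrt n$,
$$\frac cx\,e^{-u_*+cR_n(x)}\le\sup_{\xi\in\mathcal B}p_n(x)\le2e^{-u_*+CR_n(x)}.$$

*Proof.* The standard normal law satisfies (2.2), so $\lambda^2/2\le\varphi(\lambda)\le\psi_\beta(\lambda)$. Hence $u_*\le x^2/2\le2u$, which settles the upper bound when $R=u$. The maximizer $\lambda$ of $\lambda y-\varphi(\lambda)$ lies in $(0,2y]$. For $y\le1/(8\beta)$ it satisfies $\lambda/\delta^2\le4y$. Lemma 1 holds for every $\lambda\in(0,1/\beta)$. So the proof in Section 2 applies with this $\lambda$ and with $\varphi,u_*$ in place of $\psi_\beta,u$, and only absolute constants change.

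For the lower bound, write $\Lambda(\lambda)=\ln Ee^{\lambda\zeta}$. Choose $\lambda_1\in(0,1/(2\beta)]$, depending only on $\beta$, so that $|\Lambda''-E\zeta^2|\le1/4$ on $[0,\lambda_1]$ for all admissible $\zeta$. Assume $8y\le\lambda_1$.

The admissible laws form a convex, weakly compact set. The function $Ee^{\lambda(\zeta-y)}$ is continuous and affine in the law, and convex in $\lambda\in[0,\lambda_1]$. By the minimax theorem, some admissible $\zeta$ has
$$\max_{0\le\lambda\le\lambda_1}(\lambda y-\Lambda(\lambda))=\varphi^*(y)\le y^2/2.$$
Substituting $\lambda=2y$ shows that $E\zeta^2\ge1/2$. Thus $1/4\le\Lambda''\le5/4$ on $[0,\lambda_1]$. It follows that $\Lambda^*(y)=\varphi^*(y)$ and
$$4w/5\le(\Lambda^*)'(w)\le4w,\qquad 0<w\le2y. \tag{5.1}$$
Tilt $\zeta$ to have mean $w\in(0,2y]$. By the Berry–Esseen theorem, the tilted probability that $\sum\zeta_i\in[nw,nw+1/y]$ is at least $c/x-C/\sqrt n$. For small $y$ we conclude that
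$$P\Big\{\sum_{i\le n}\zeta_i\ge nw\Big\}\ge\frac cx\,e^{-n\Lambda^*(w)}. \tag{5.2}$$

This settles the case $R=0$. For $R>0$ take $\epsilon,\eta,z$ from Section 4, with $\eta$ independent of $\zeta$. Since $y<1$, we have $L=1$ and $\epsilon^2x^2=R/20$, and the Bernoulli construction does not occur. Moreover, $yz\ge c\tau R$, $z\le ny/2$, and
$$\theta:=\sup_t\|\eta(t)\|_{(1)}\le C\tau\epsilon\le1/4.$$
Put $a=\sqrt{1-8\theta^2}$ and $\xi(t)=a\zeta+\eta(t)$. We check (2.2) by Taylor's formula, whose linear term has mean zero:
$$E|\xi(t)|^k\le a^kE|\zeta|^k+\binom k2E\big[\eta(t)^2(a|\zeta|+|\eta(t)|)^{k-2}\big].$$
Expand the last power and use $E|\zeta|^j\le j!\beta^j$. The last expectation is then at most
$$(k-2)!\,\theta^2(a\beta)^{k-2}\sum_{i\ge0}\binom{i+2}2\Big(\frac\theta{a\beta}\Big)^i\le8(k-2)!\,\theta^2(a\beta)^{k-2}.$$
Therefore $E|\xi(t)|^k\le\frac{k!}2(a\beta)^{k-2}(a^2+8\theta^2)$, and $\xi\in\mathcal B$.

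Finally take $w=(y-z/n)/a\in[y/2,2y]$. By (5.1),
$$n\Lambda^*(w)\le u_*-cyz+C\theta^2x^2\le u_*-c\tau R+C\tau^2R.$$
By independence, $p_n(x)\ge q\,P\{\sum\zeta_i\ge nw\}$. It remains to use (5.2) and to take $\tau$ small. $\square$

## 6. Conclusions

For fields satisfying (2.1), the worst-case cost of passing from one point to the supremum in Bernstein's exponent is $R_n(x)$, up to constant factors and a logarithmic term. This holds on every precompact parametric set and for all $n$ and $x$. Under the moment condition the same description is valid, with the optimal one-point exponent, for $1\le x\le c\sqrt n$. In that range polynomial covering numbers lead to the same power of $x$ as for Gaussian fields.
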